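\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\tD}{\widetilde\Delta}

\begin{document}
\title{Assumption-Free Training-Conditional Calibration of Energy-Form Full Conformal Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how much probability an energy-form full conformal prediction (FullCP) region contains once the sample has been observed. For general scores, FullCP has no useful training-conditional guarantee. For energy-form pairwise scores, i.i.d.\ sampling alone is shown to suffice, with no inflation of the region and no condition on moments, densities, or dimension. With $m$ observations, the probability that the region undercovers by $\delta$ at some level is $O((m\delta^5)^{-1/2})$. Averaged over levels, the failure probability is $O((m\delta^3)^{-1/2})$. Both bounds are attained up to constants by every power-distance score in sufficiently high dimension. The exact worst-case calibration rates are therefore $m^{-1/5}$ and $m^{-1/3}$. At one prespecified level the rate is shown to lie between $m^{-1/3}$ and $m^{-1/4}$. For the univariate continuous ranked probability score (CRPS), undercoverage is $O(m^{-1/2})$, while overcoverage at the worst level has exact worst-case order $m^{-1/4}$.
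\end{abstract}

\section{Introduction}
\label{sec:intro}

A full conformal prediction (FullCP) region has its nominal coverage on average over samples. A user, however, computes the region from one sample and then applies it to many future outcomes. What matters to that user is the probability content of the region in hand, called its training-conditional coverage. If the level is chosen after several regions have been inspected, that content must be controlled at all levels together.

For the empirical energy-form score, \citet{feng} reduced each conformal comparison to an inequality between two sums of pairwise dissimilarities. Read as a condition on the candidate, this identity gives the star-shaped geometry and certified reconstruction of that paper. The present note reads it as a condition on the sample. Once the two compared points are fixed, the vote is the sign of a random walk whose steps come from the other observations. Such a sign rarely changes when a small fraction of the steps is redrawn, whatever the step distribution. The question is whether this forces the exact region to be calibrated given the sample, and at what rate.

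There are three main results. First, every energy-form score is conditionally calibrated under every sampling law. The error is $O(m^{-1/5})$ simultaneously over all levels, $O(m^{-1/3})$ on average over levels, and $O(m^{-1/4})$ at each prespecified level. Second, the simultaneous and averaged tail bounds are sharp in both the sample size and the deviation, already for undercoverage by the ordinary energy score. In particular, the root-$m$ rate and exponential tails of split conformal prediction both fail, and choosing the level from the data changes the exponent. Third, on the line the convexity of the score restores the root-$m$ rate for undercoverage, although the two-sided CRPS rate is exactly $m^{-1/4}$. The optimal exponent at one prespecified level is not determined here.

Training-conditional validity of split conformal prediction is due to \citet{vovk}. \citet{bian} constructed scores for which FullCP has conditional coverage near zero with probability near the nominal error rate. \citet{liang} obtained guarantees for inflated FullCP regions under algorithmic stability. \citet{amann} treated all levels simultaneously for stable, stochastically bounded scores, and removed the inflation when the score has a bounded conditional density. \citet{cheng} assume stability of score comparisons to analyze a sequential variant. These results cover many scores outside the present class. Within the class, the bounds below dispense with all of those hypotheses and come with matching lower bounds.

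Several tools are borrowed. The block argument in Section~\ref{sec:votes} is that of \citet{peres}, carried to general product spaces by \citet{blais}. Stability of the sign of a kernel sum was used for leave-one-out error estimation by \citet{dw}, and nearly tied cell counts are a classical obstruction in that problem \citep[Chapter~24]{dgl}. Section~\ref{sec:calibration} uses the Hoeffding decomposition \citep{efron}. Section~\ref{sec:fixed} adapts the halving-line argument of \citet{lovasz} to the discrete cube.

Sections~\ref{sec:votes}--\ref{sec:fixed} prove the upper bounds and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:crps} treats the line. Sections~\ref{sec:scope} and~\ref{sec:discussion} give extensions, limitations, and discussion. Appendix~\ref{app:cube} proves one combinatorial estimate.

\section{Energy-Form Votes Under Resampling}
\label{sec:votes}

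Let $Y_1,\ldots,Y_m$ be i.i.d.\ with law $P$ on a measurable space $\mathcal Y$. Let $\rho:\mathcal Y^2\to\mathbb R$ be measurable and symmetric with constant diagonal. Write $n=m+1$ and $[m]=\{1,\ldots,m\}$. For a candidate $t$, put $Y_n=t$ and define, with indices ranging over $[n]$,
\[
\alpha_a=\frac1m\sum_{i\ne a}\rho(Y_i,Y_a)-\frac1{2m^2}\sum_{i,i'\ne a}\rho(Y_i,Y_{i'}),
\qquad
s_a=\sum_{i\ne a}\rho(Y_a,Y_i).
\]
The double sum equals $-2s_a$ plus a quantity independent of $a$. This gives the identity of \citet[Theorem~1(i)]{feng}:
\begin{equation}
\label{eq:identity}
\frac{m^2}{m+1}(\alpha_j-\alpha_n)=s_j-s_n
=\sum_{i\in[m]\setminus\{j\}}\bigl[\rho(Y_j,Y_i)-\rho(t,Y_i)\bigr].
\end{equation}
Observation $j$ votes for $t$ when $s_j\ge s_n$. For $k\in[m]$, let $\Gamma_k$ be the set of candidates with at least $k$ votes. The exact FullCP region at level $\varepsilon\in[0,1)$ is $\Gamma^\varepsilon=\Gamma_{\lfloor n\varepsilon\rfloor}$, where $\Gamma_0=\mathcal Y$. Its conditional calibration error is the random variable
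\[
\Delta_k=P(\mathcal Y\setminus\Gamma_k)-\frac kn.
\]
Positive values mean undercoverage.

\paragraph{Ties.}
Two-sided statements require tie-breaking. From now on draw $Y_n$ from $P$ as well, attach independent uniform marks $U_a$, and write $Z_a=(Y_a,U_a)$ and $D=(Z_1,\ldots,Z_m)$. Rank the $n$ points lexicographically by $(s_a,U_a)$. Let $f_k(Z_n;D)$ indicate that point $n$ is among the $k$ highest, and set
\[
\tD_k=\tD_k(D)=\E[f_k(Z_n;D)\mid D]-\frac kn.
\]
Exchangeability gives $\E\tD_k=0$. Tie-breaking only removes votes, so $\Delta_k\le\tD_k$, with almost sure equality if the scores are almost surely distinct. Upper bounds on $\tD_k$ therefore apply to the unrandomized region.

\paragraph{Resampling.}
For an integer $B\ge1$, obtain $D'$ from $D$ by independently redrawing each observation with probability $1/B$. Define
\[
\nu_{k,B}=\Prob\{f_k(Z_n;D)\ne f_k(Z_n;D')\}.
\]
Resampling confined to a set $J\subseteq[m]$ can be represented on a cube. For each $i\in J$, draw independent copies $Z_i^{+1},Z_i^{-1}$ and an independent uniform color $r(i)\in[B]$. At the vertex $\xi\in\{-1,1\}^B$, let observation $i$ be $Z_i^{\xi_{r(i)}}$. The samples at a uniform vertex and at a uniform neighbor then have the joint law of the original and resampled data. Conditional on all the points and colors,
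\begin{equation}
\label{eq:affine}
s_a\text{ is an affine function of }\xi\text{ for every }a\in[n]\setminus J.
\end{equation}

Let $g:\{-1,1\}^B\to\{-1,1\}$ equal $1$ exactly on an open or closed halfspace with coefficients $h_1,\ldots,h_B$. Its influence $\Inf_r(g)$ is the probability that flipping coordinate $r$ of a uniform vertex changes $g$. Two standard facts will be used:
\begin{equation}
\label{eq:influence}
\sum_r\Inf_r(g)^2\le1,
\qquad
|h_r|\ge|h_{r'}|\ \Longrightarrow\ \Inf_r(g)\ge\Inf_{r'}(g).
\end{equation}
Indeed, after sign changes all coefficients are nonnegative and $\Inf_r(g)=\E[g\xi_r]$. The first fact is then Bessel's inequality. For the second, exchanging the two coordinates shows that $\E[g\cdot(\xi_r-\xi_{r'})]\ge0$.

\begin{proposition}[Resampling stability averaged over levels]
\label{prop:average}
For every $P$, $\rho$, and $B\ge1$,
\[
\frac1m\sum_{k=1}^m\nu_{k,B}\le\frac2{\sqrt B}.
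\]
\end{proposition}

\begin{proof}
The sum $\sum_k|f_k(Z_n;D)-f_k(Z_n;D')|$ is the absolute change in the rank of point $n$. It is at most the number of $j\in[m]$ whose order relative to $n$ changes. Observation $j$ is redrawn with probability $1/B$. If it is retained, use the cube with $J=[m]\setminus\{j\}$. By \eqref{eq:affine}, the order of $j$ and $n$ is determined by a halfspace, open or closed according to their marks. By \eqref{eq:influence} and Cauchy--Schwarz, it changes with probability at most $B^{-1/2}$. The average is thus at most $B^{-1}+B^{-1/2}$.
\end{proof}

\section{Simultaneous and Level-Averaged Calibration}
\label{sec:calibration}

Exactly $k$ of the $n$ points are among the $k$ highest. This constraint suppresses the low-order Hoeffding components of the calibration error, while resampling stability controls what remains. The two parts must be measured in different norms to obtain the sharp rates. The next proposition holds for any score that treats the points symmetrically.

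\begin{proposition}[Two-norm decomposition of the calibration error]
\label{prop:split}
For each $k\in[m]$ and $B\ge1$, one can write $\tD_k=u_k+v_k$ with
\[
\E|u_k|\le\nu_{k,B},
\qquad
\E v_k^2\le\frac1n\Bigl(1+2\sum_{b=1}^B\nu_{k,b}\Bigr).
\]
\end{proposition}

\begin{proof}
Take $v_k=\E[\tD_k(D')\mid D]$. Jensen's inequality gives $\E|u_k|\le\E|\tD_k(D)-\tD_k(D')|\le\nu_{k,B}$.

Write the orthogonal Hoeffding decomposition as $f_k(Z_n;D)=\sum_{S\subseteq[n]}f_S$. By symmetry in $D$, a component with $|S|=q$ has the form $\varphi_q(Z_S)$ if $n\notin S$, and $\psi_q(Z_n;Z_{S\setminus\{n\}})$ if $n\in S$. The error $\tD_k$ is the sum of the components with $\varnothing\ne S\subseteq[m]$. For $1\le q\le m$, the total weights of the two types are
\[
x_q=\binom mq\|\varphi_q\|_2^2,
\qquad
y_q=\binom m{q-1}\|\psi_q\|_2^2.
\]
Almost surely $\sum_{j=1}^nf_k(Z_j;Z_{[n]\setminus\{j\}})=k$. The $S$-component of this identity is
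\[
(n-q)\varphi_q(Z_S)+\sum_{j\in S}\psi_q(Z_j;Z_{S\setminus\{j\}})=0.
\]
Hence $(n-q)\|\varphi_q\|_2\le q\|\psi_q\|_2$. Since $\binom mq=\frac{n-q}q\binom m{q-1}$, it follows that $(n-q)x_q\le qy_q$. Put $w_q=\sum_{|S\cap[m]|=q}\|f_S\|_2^2$. Then $\sum_qw_q\le1$ and
\begin{equation}
\label{eq:suppression}
x_q\le\frac qn(x_q+y_q)\le\frac qn(w_q+w_{q-1}).
\end{equation}

Averaging over a resampling at rate $1/b$ multiplies $f_S$ by $(1-1/b)^{|S\cap[m]|}$. As $f_k$ is an indicator,
\[
\nu_{k,b}=2\sum_{q\ge1}\bigl[1-(1-1/b)^q\bigr]w_q\ge\sum_{q\ge b}w_q.
\]
Using \eqref{eq:suppression} and $qe^{-2q/B}\le\min(q,B)$,
\[
\E v_k^2=\sum_{q\ge1}(1-1/B)^{2q}x_q
\le\frac1n\sum_{q\ge0}(2q+1)e^{-2q/B}w_q
\le\frac1n\Bigl(1+2\sum_{b=1}^B\sum_{q\ge b}w_q\Bigr).
\]
The last two displays prove the claim.
\end{proof}

\begin{theorem}[Assumption-free conditional calibration]
\label{thm:upper}
For every $P$, $\rho$, $m\ge1$, and $0<\delta\le1$,
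\[
\Prob\Bigl\{\max_{k\in[m]}|\tD_k|\ge\delta\Bigr\}\le\frac{165}{\sqrt{m\delta^5}},
\qquad
\frac1m\sum_{k=1}^m\Prob\{|\tD_k|\ge\delta\}\le\frac{29}{\sqrt{m\delta^3}}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:split} and Markov's inequality give
\begin{equation}
\label{eq:tail}
\Prob\{|\tD_k|\ge\delta\}\le\frac{2\nu_{k,B}}\delta+\frac4{m\delta^2}\Bigl(1+2\sum_{b=1}^B\nu_{k,b}\Bigr).
\end{equation}
By Proposition~\ref{prop:average}, the average over $k$ is at most
\[
\frac4{\delta\sqrt B}+\frac{36\sqrt B}{m\delta^2}.
\]
The second assertion is trivial if $m\delta<9$. Otherwise take $B=\lceil m\delta/9\rceil\le2m\delta/9$ and use $12+12\sqrt2<29$.

For the first assertion, note that $\tD_k+k/n$ is nondecreasing in $k$ and lies in $[0,1]$. If $\tD_k\ge\delta$, then $k+i\in[m]$ and $\tD_{k+i}\ge\delta/2$ for $0\le i\le n\delta/2$. If $\tD_k\le-\delta$, the corresponding statement holds for $k-i$. Thus
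\begin{equation}
\label{eq:spread}
\max_k|\tD_k|\ge\delta
\quad\Longrightarrow\quad
\#\{k\in[m]:|\tD_k|\ge\delta/2\}\ge m\delta/2.
\end{equation}
Apply Markov's inequality to this count and use the second assertion at $\delta/2$. The resulting constant is $29\cdot2^{5/2}<165$.
\end{proof}

Integrating the tails gives $\E\max_k|\tD_k|=O(m^{-1/5})$ and $m^{-1}\sum_k\E|\tD_k|=O(m^{-1/3})$, with absolute constants.

\begin{corollary}[Levels chosen from the data]
For $0<\eta<1$, with probability at least $1-\eta$ the exact regions satisfy
\[
P(\Gamma^\varepsilon)\ge1-\varepsilon-8(m\eta^2)^{-1/5}
\qquad\text{for all }\varepsilon\in[0,1).
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\Delta_k\le\tD_k$, $\lfloor n\varepsilon\rfloor/n\le\varepsilon$, and $8^{5/2}>165$.
\end{proof}

\section{A Faster Rate at a Prespecified Level}
\label{sec:fixed}

Proposition~\ref{prop:average} leaves open the possibility that nearly all rank changes occur at one threshold. The affine structure limits such concentration. The following deterministic estimate is proved in Appendix~\ref{app:cube}.

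\begin{proposition}[Stability of a top set on the cube]
\label{prop:cube}
Let $F_1,\ldots,F_L$ be affine functions on $\{-1,1\}^B$ with distinct values at each vertex, where $B\le2L$. Fix $0\le K\le L$, and let $T(\xi)$ index the $K$ largest values at $\xi$. For a uniform edge $\{\xi,\xi'\}$,
\[
\E|T(\xi)\mathbin\triangle T(\xi')|\le22LB^{-1/3}.
\]
\end{proposition}

\begin{theorem}[Calibration at one level]
\label{thm:fixed}
There is an absolute constant $C$ such that, for every $P$, $\rho$, $k\in[m]$, and $0<\delta\le1$,
\[
\Prob\{|\tD_k|\ge\delta\}\le C(m\delta^4)^{-1/3}.
\]
In particular, $\E|\tD_k|=O(m^{-1/4})$.
\end{theorem}

\begin{proof}
We first show that $\nu_{k,B}\le50B^{-1/3}$ for $B\le m$. Split $[m]$ into two sets of size at most $n/2$ and resample them in turn. It suffices to show that resampling within one such set $J$ changes $f_k$ with probability at most $25B^{-1/3}$.

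Let $\Pi=[n]\setminus J$ and $L=|\Pi|\ge n/2$. Let $A$ and $A'$ be the members of $\Pi$ that are among the $k$ highest of all $n$ points before and after resampling. The indices in $\Pi$ are exchangeable and include $n$, so the probability in question is $\E|A\mathbin\triangle A'|/L$.

The ranking of the $n$ points is a uniform permutation. Hence $|A|$ is hypergeometric, with mean $kL/n$ and variance at most $L/4$. Let $K$ be an integer nearest to $kL/n$, and let $T,T'$ be the $K$ highest members of $\Pi$ in the two samples. The sets $A$ and $T$ are nested, so
\[
\E|A\mathbin\triangle T|=\E\bigl||A|-K\bigr|\le\sqrt L,
\]
and likewise for $A'$ and $T'$. By \eqref{eq:affine}, Proposition~\ref{prop:cube} applies conditionally to the functions $s_a+\eta U_a$, $a\in\Pi$. Here $\eta>0$ is small enough to reproduce the lexicographic order at every vertex. Therefore
\[
\E|A\mathbin\triangle A'|/L\le22B^{-1/3}+2L^{-1/2}\le25B^{-1/3}.
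\]

Now \eqref{eq:tail} is at most $100B^{-1/3}/\delta+604B^{2/3}/(m\delta^2)$. Take $B=\lceil m\delta\rceil$ if $m\delta\ge1$. The remaining case is trivial.
\end{proof}

\section{Why the Parametric Rate Fails}
\label{sec:lower}

The obstruction is a pair of nearly tied groups, arranged so that a new point lifts its own group above the other. A threshold meant to reject one group and half of the next then rejects new points from both. The theorem below realizes this effect with the power distances $\rho_\beta(x,y)=\|x-y\|^\beta$. It concerns undercoverage by the exact region, with ties counted as votes.

\begin{theorem}[Lower bounds for power-distance scores]
\label{thm:lower}
For $0<\gamma\le1/2$ there is $c=c(\gamma)>0$ with the following property. Let $m\ge1/c$, $0<\delta\le c$, $\beta>0$, $d\ge m^{4/3}$, and $\rho=\rho_\beta$.
\begin{enumerate}[label=(\roman*)]
\item Some finitely supported $P$ on $\mathbb R^d$ satisfies both
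\begin{align*}
\Prob\Bigl\{\max_k\Delta_k\ge\delta\Bigr\}&\ge c\min\{1,(m\delta^5)^{-1/2}\},\\
\frac1m\sum_{k=1}^m\Prob\{\Delta_k\ge\delta\}&\ge c\min\{1,(m\delta^3)^{-1/2}\}.
\end{align*}
\item For each $k$ with $\gamma\le k/n\le1-\gamma$, some finitely supported $P$ on $\mathbb R^d$ satisfies
\[
\Prob\{\Delta_k\ge\delta\}\ge c\min\{1,(m\delta^3)^{-1/2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on $\gamma$. Put
\[
L=\Bigl\lfloor\gamma\min\bigl\{1/(8\delta),(m/1024)^{1/3}\bigr\}\Bigr\rfloor,
\qquad w=\gamma/L,
\qquad \mu=mw.
\]
For small $c$ we have $L\ge2$, $w\ge8\delta$, $mw^3\ge1024$, and
\begin{equation}
\label{eq:orders}
\frac L{\sqrt\mu}\asymp\min\{1,(m\delta^3)^{-1/2}\},
\qquad
\min\Bigl\{1,\frac{L^2}{\sqrt\mu}\Bigr\}\asymp\min\{1,(m\delta^5)^{-1/2}\}.
\end{equation}

\emph{Step 1: a model on labels.}
Take cells $1,\ldots,L$, each of probability $w$, and two further labels $+$ and $-$ of probabilities $\tau$ and $1-\gamma-\tau$. The parameter $\tau\in[0,1-\gamma]$ will be chosen later. Set $h(a)=a/L$ on the cells and $h(\pm)=\pm2n$. For now compute the sums $s_a$ with the kernel
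\[
W(a,b)=\mathbf 1\{a=b\}+\frac{h(a)+h(b)}{n-2}.
\]
Up to a common constant, the sum for a point with label $a$ is $h(a)$ plus the count of $a$ in the augmented sample. Let $N_a$ be the training count and call $\kappa_a=N_a+h(a)$ the key of $a$. A candidate with label $a$ receives the votes of its own label and of the labels $b$ with $\kappa_b\ge\kappa_a+1$, and no others.

The cell keys are distinct. Sort the cells by decreasing key, and let $g_j$ be the gap between the keys in positions $j$ and $j+1$. Define
\[
V_0=\sum_{a=1}^L|N_a-\mu|,
\qquad V=V_0+|N_+-m\tau|,
\qquad \mathcal E_j=\{g_j<1,\ V\le\mu/4\}.
\]
On $\mathcal E_j$, consider a candidate with label $+$ or in one of the first $j+1$ cells. It receives votes only from $+$ and from at most $j$ cells, because a candidate in position $j+1$ overtakes position $j$. Its vote count is thus at most $m(\tau+(j+1/4)w)$. These candidates have total probability $\tau+(j+1)w$. Consequently, on $\mathcal E_j$ the label model undercovers by at least $w/4$ whenever
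\begin{equation}
\label{eq:levels}
\tau+(j+\tfrac14)w\le k/n\le\tau+(j+\tfrac34)w.
\end{equation}

\emph{Step 2: one near tie.}
There are at least $L/4$ integers $j\in[L/4,3L/4]$. For these $j$, the counts in positions $j$ and $j+1$ lie within $4V_0/L$ of $\mu$. The corresponding gaps therefore sum to at most $8V_0/L+1$, whose expectation is at most $9\sqrt\mu$. It follows that at least $L/8$ indices satisfy $\E g_j\le72\sqrt\mu/L$. Call them good. Goodness does not depend on $\tau$.

Let $G=288\sqrt\mu/L\ge1$. Since $\E V\le2\sqrt{m/w}$ and $mw^3\ge1024$, Markov's inequality gives, for good $j$,
\[
\Prob\{g_j\le G,\ V\le\mu/4\}\ge\tfrac12.
\]
Given a count vector in this event, let $a<b$ be the cells in positions $j$ and $j+1$, in either order, and put $\sigma=N_a+N_b$. Replace $(N_a,N_b)$ by $(\lceil\sigma/2\rceil,\lfloor\sigma/2\rfloor)$. This is the unique split of $\sigma$ with $|\kappa_a-\kappa_b|<1$, since changing the split changes the difference by an even integer. The new keys lie between the old ones, so the two cells still occupy positions $j$ and $j+1$. The replacement does not increase $V$ and does not decrease the multinomial probability. Its image lies in $\mathcal E_j$, and each image has at most $G+1$ preimages. Hence
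\begin{equation}
\label{eq:one}
\Prob(\mathcal E_j)\ge\frac1{2(G+1)}\gtrsim\frac L{\sqrt\mu}
\qquad(j\text{ good}).
\end{equation}

\emph{Step 3: a near tie somewhere.}
Let $X$ count the good $j$ for which $\mathcal E_j$ occurs, and put $x=L^2/\sqrt\mu$. Then $\E X\gtrsim x$. Call two cells close if their keys differ by less than $1$. The number of close pairs is at least $X$.

Given its total count $\sigma$, a pair is close with probability at most $(\sigma+1)^{-1/2}$, a bound on the largest atom of $\operatorname{Bin}(\sigma,1/2)$. Disjoint pairs split independently given their totals. Two overlapping pairs can both be close for only $O(1)$ splits of their three-cell total $\sigma$, and each such split has probability $O((\sigma+1)^{-1})$. Every binomial variable satisfies $\E(\sigma+1)^{-1}\le1/\E\sigma$. By Cauchy--Schwarz, one pair is therefore close with probability $O(\mu^{-1/2})$, and two distinct pairs are both close with probability $O(\mu^{-1})$. Thus $\E X^2\lesssim x+x^2$ and
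\begin{equation}
\label{eq:some}
\Prob\{X>0\}\ge\frac{(\E X)^2}{\E X^2}\gtrsim\min\{1,x\}.
\end{equation}

\emph{Step 4: Euclidean realization.}
Split each label into atoms of mass at most $w/(8m)$. This requires at most $8m/w+L+2\le m^{4/3}$ atoms. Consider the symmetric matrix indexed by atoms, with unit diagonal and with entry $1-\frac12(1+\eta W(a,b))^{2/\beta}$ for distinct atoms labeled $a$ and $b$. It is positive definite at $\eta=0$. For small $\eta>0$ it remains so, and $1+\eta W>0$. It is then a Gram matrix, which places the atoms in $\mathbb R^d$ with $\rho_\beta=1+\eta W$ between distinct atoms.

Suppose the candidate is an unobserved atom. Its sum is $m$ plus $\eta$ times its sum in the label model. For a training point the corresponding expression is an upper bound, because coincident atoms contribute zero. The candidate therefore receives no more votes than in the label model. The observed atoms have total mass at most $w/8$. On $\mathcal E_j$, we conclude that $\Delta_k\ge w/8\ge\delta$ for all $k$ in \eqref{eq:levels}.

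\emph{Step 5: choice of $\tau$.}
For (i), take $\tau=0$. The ranges \eqref{eq:levels} are disjoint and each contains at least $mw/4$ integers, so the good indices account for at least $\gamma m/32$ levels. Now use \eqref{eq:orders}, \eqref{eq:one}, and \eqref{eq:some}. For (ii), fix a good $j$, take $\tau=k/n-(j+1/2)w\in[0,1-\gamma]$, and use \eqref{eq:orders} and \eqref{eq:one}.
\end{proof}

Taking $\gamma=1/2$ in part (i) shows that both inequalities of Theorem~\ref{thm:upper}, truncated at $1$, are sharp up to absolute constants. Part (ii) shows that a fixed amount of undercoverage can occur at a fixed level with probability of order $m^{-1/2}$.

\section{Univariate Power Distances and Empirical CRPS}
\label{sec:crps}

On the line, undercoverage and overcoverage have different rates. The case $\beta=1$ is the fixed-bin empirical CRPS construction of \citet{toccaceli}, whose regions are intervals by \citet[Corollary~2]{feng}. Let $\mathcal K$ be the Kolmogorov distance between $P$ and the empirical law. We use the Dvoretzky--Kiefer--Wolfowitz inequality $\Prob\{\mathcal K\ge x\}\le2e^{-2mx^2}$ \citep{massart}.

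\begin{theorem}[Calibration on the line]
\label{thm:crps}
Let $P$ be atomless on $\mathbb R$, $\rho=\rho_\beta$ with $\beta\ge1$, and $0<\delta\le1$. Then
\[
\Prob\Bigl\{\max_k\tD_k\ge\delta\Bigr\}\le2e^{-m\delta^2/2},
\qquad
\Prob\Bigl\{\max_k|\tD_k|\ge\delta\Bigr\}\le\frac{21}{\sqrt{m\delta^4}}.
\]
For $\beta=1$, there is an absolute $c>0$ such that, whenever $m\ge1/c$ and $\delta\le c$, some atomless $P$ satisfies
\[
\Prob\Bigl\{\min_k\tD_k\le-\delta\Bigr\}\ge c\min\{1,(m\delta^4)^{-1/2}\}.
\]
\end{theorem}

\begin{proof}
Put $F(t)=\sum_{i\le m}|t-Y_i|^\beta$. Identity \eqref{eq:identity} becomes
\begin{equation}
\label{eq:slack}
s_j-s_n=F(Y_j)-F(t)+|t-Y_j|^\beta.
\end{equation}
Let $I$ be the sublevel set of $F$ at the $k$th largest of the values $F(Y_j)$. Every unobserved $t\in I$ receives at least $k$ strict votes. By convexity $I$ is an interval, and its empirical mass is at least $1-(k-1)/m\ge1-k/n$. Hence $\tD_k\le2\mathcal K$ for all $k$, which proves the first bound. Because $\E\tD_k=0$, it also gives $\E|\tD_k|=2\E(\tD_k)_+\le2\sqrt{2\pi/m}$. By \eqref{eq:spread}, the event $\max_k|\tD_k|\ge\delta$ forces $m^{-1}\sum_k|\tD_k|\ge\delta^2/4$. Markov's inequality proves the second bound.

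For the lower bound, let $L=\lfloor\min\{m^{1/4},1/(16\delta)\}\rfloor$ and $w=1/(4L+4)\ge2\delta$. Start with the discrete law having mass $1/2$ at $0$ and mass $w$ at each of the points
\[
-1-\frac im,\qquad 1+\frac{iL}{4m},\qquad i=0,\ldots,L.
\]
Consider the event
\[
\mathcal K\le w/8,\qquad 0\le F(-1)-F(1)\le L^2/16.
\]
The variable $(F(-1)-F(1))/2+m$ is $\operatorname{Bin}(2m,1/2)$, and $L^2\le\sqrt m$. The second condition thus has probability at least a constant times $L^2/\sqrt m$. The first fails with probability at most $2e^{-\sqrt m/2048}$. For large $m$ the event therefore has the required probability.

On this event $F$ increases away from $0$, with slope between $m/4$ and $m$ in absolute value. Its values at the negative atoms start at $F(-1)$, have gaps at most $1$, and span at least $L/4$. Its values at the positive atoms start at $F(1)$, have gaps at most $L/4$, and span at least $L^2/16$. Some value of the second kind thus falls within the range of the first kind. Hence there are atoms $x<0<x'$ with $|F(x)-F(x')|\le1$.

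Let $p=P(\mathbb R\setminus[x,x'])$. Opposite nonzero atoms are at least $2$ apart. By \eqref{eq:slack}, a candidate atom in $[x,0]$ receives strict votes from all observations in $(-\infty,x)\cup[x',\infty)$. Likewise, one in $[0,x']$ receives strict votes from $(-\infty,x]\cup(x',\infty)$. Both sets have probability $p+w$, so both contain at least $m(p+3w/4)$ observations. For large $m$ this is at least $k=\lceil n(p+w/2)\rceil$. Every atom in $[x,x']$ is then accepted, and $\tD_k\le p-k/n\le-\delta$.

Finally, spread each atom uniformly over a short interval. The discrete model has finitely many augmented samples, so sufficiently short intervals preserve all its strict comparisons.
\end{proof}

\section{Extensions and Limitations}
\label{sec:scope}

Theorems~\ref{thm:upper} and~\ref{thm:fixed} use the energy form only through \eqref{eq:affine}. They therefore hold for every score $g(Y_a)+\sum_{i\ne a}\ell(Y_a,Y_i)$ with measurable $g$ and $\ell$, symmetric or not. This includes the kernel-density regions of \citet{lei} at any nonrandom bandwidth. The argument also reaches a score with candidate-dependent refitting.

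\begin{corollary}[Refitted Nadaraya--Watson residuals]
Let $Y_a=(X_a,R_a)$ with $R_a$ real, and let $H\ge0$ be a measurable kernel with $H(x,x)>0$. For the scores
\[
\left|R_a-\frac{\sum_{i\le n}H(X_a,X_i)R_i}{\sum_{i\le n}H(X_a,X_i)}\right|,
\]
both bounds of Theorem~\ref{thm:upper} hold with an extra factor $C\log^C(3m)$, where $C$ is absolute.
\end{corollary}

\begin{proof}
On the cube, each retained score is the absolute value of a ratio of affine functions with positive denominator. After squaring and clearing denominators, a comparison is a polynomial threshold function of degree at most four. By \citet{kane}, the influences of such a function sum to at most $C\sqrt B\log^C(3B)$. Use this in Proposition~\ref{prop:average}. The remaining argument is unchanged and involves only $B\le m$.
\end{proof}

Two questions are left open. At a prespecified level in $(0,1)$, Theorems~\ref{thm:fixed} and~\ref{thm:lower} place the worst-case error between $m^{-1/3}$ and $m^{-1/4}$, and this gap is not closed. Also, the undercoverage examples have dimension growing with $m$. The upper bounds hold in every dimension, but the sharp rates for power distances in a fixed dimension $d\ge2$ are not determined.

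The constants have not been optimized and give no information at small sample sizes. All results require independent observations and a dissimilarity fixed before sampling, although it may depend on $m$.

\section{Discussion}
\label{sec:discussion}

The identity that determines the shape of an energy-form region also controls its probability content. Stability of score values depends on their scale, and turning it into a coverage statement calls for inflation or a density bound. Pairwise votes are halfspaces, whose stability under resampling is free of scale. For this reason the exact region is conditionally calibrated under every law.

The guarantee is weaker than its split conformal counterpart, and the lower bounds show that the loss is real. A candidate contributes only one term to each competing score, yet that term can reverse the order of two nearly tied groups. With $m^{1/3}$ groups, such a reversal has constant probability at a typical level. With $m^{1/5}$ groups, it has constant probability at some level. Theorem~\ref{thm:upper} shows that no pairwise score can do worse in either sense.

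\appendix
\section{Proof of the Cube Estimate}
\label{app:cube}

We prove Proposition~\ref{prop:cube}. Write $F_a(\xi)=F_a(0)+\sum_rh_r(a)\xi_r$. Let the random edge have direction $r$ and endpoints $\xi^\pm$, where $\xi_r^\pm=\pm1$. Put
\[
I=T(\xi^+)\setminus T(\xi^-),\qquad O=T(\xi^-)\setminus T(\xi^+),\qquad X=|I|=|O|.
\]
Every pair $(a,b)\in I\times O$ changes order along the edge and satisfies $h_r(a)>h_r(b)$. We must show that $\E X\le11LB^{-1/3}$. This is trivial for $B\le11^3$, so assume $B>11^3$. Since $B\le2L$, the integer $\ell=\lceil LB^{-1/6}\rceil$ satisfies $\ell\le2LB^{-1/6}<L$.

Let $\mathcal N_r(a)$ consist of the $\ell$ indices $b\ne a$ with smallest $|h_r(b)-h_r(a)|$, with ties resolved arbitrarily. We treat neighboring and non-neighboring pairs separately.

\subsection*{Pairs with neighboring slopes}

Let $\Inf_r(a,b)$ be the influence of coordinate $r$ on the sign of $F_a-F_b$. Fix $a$, and number the coordinates so that $\omega_r=\max_{b\in\mathcal N_r(a)}|h_r(b)-h_r(a)|$ is nonincreasing. For $0\le i\le\log_2B$, consider the block of coordinates $2^i\le r<2^{i+1}$.

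Call $b$ heavy if $b\in\mathcal N_{r'}(a)$ for at least half of the coordinates $r'\le2^i$. There are at most $2\ell$ heavy indices. By \eqref{eq:influence}, each has total influence at most $2^{i/2}$ over the block.

If $b$ is not heavy and $b\in\mathcal N_r(a)$ for some $r$ in the block, then at least $2^{i-1}$ coordinates $r'\le2^i$ satisfy
\[
|h_{r'}(a)-h_{r'}(b)|\ge\omega_{r'}\ge\omega_r\ge|h_r(a)-h_r(b)|.
\]
The two parts of \eqref{eq:influence} give $\Inf_r(a,b)\le2^{-(i-1)/2}$. There are at most $\ell2^i$ such pairs $(b,r)$. Summing over blocks,
\[
\sum_r\sum_{b\in\mathcal N_r(a)}\Inf_r(a,b)
\le(2+\sqrt2)\ell\sum_{0\le i\le\log_2B}2^{i/2}\le12\ell\sqrt B.
\]
Let $Q$ count the ordered pairs $(a,b)$ with $b\in\mathcal N_r(a)$ that change order along the random edge. Then
\begin{equation}
\label{eq:Q}
\E Q\le12L\ell/\sqrt B.
\end{equation}

\subsection*{A potential separating the other pairs}

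Fix $r$ and sort the slopes $h_r(a)$ as $x_1\le\cdots\le x_L$. To each interval $[x_i,x_i]$, $i\le L$, and $[x_i,x_{i+\ell}]$, $i\le L-\ell$, attach the distribution function of its uniform law. For a degenerate interval, use the value $1/2$ at the jump. Let $\phi_r(a)\in[0,1]$ be the sum of these functions at $h_r(a)$, divided by $2L$. It is nondecreasing in $h_r(a)$.

Suppose that $g=h_r(a)-h_r(b)>0$, $b\notin\mathcal N_r(a)$, and $a\notin\mathcal N_r(b)$. We claim that
\begin{equation}
\label{eq:gap}
\phi_r(a)-\phi_r(b)\ge\frac\ell{6L}.
\end{equation}
Let $x_{i_0},\ldots,x_{i_1}$ be the slopes in $[h_r(b),h_r(a)]$, and let $q=i_1-i_0+1$. Their one-point intervals contribute at least $q/2$ to the difference of the sums. The slopes of $a$ and its $\ell$ neighbors lie in $[h_r(b),h_r(a)+g]$, so $i_0+\ell\le L$ and $x_{i_0+\ell}\le h_r(a)+g$. Similarly, $i_1-\ell\ge1$ and $x_{i_1-\ell}\ge h_r(b)-g$. For $i_1-\ell\le i\le i_0$, the interval $[x_i,x_{i+\ell}]$ therefore contains $[h_r(b),h_r(a)]$ and has length at most $3g$, so it contributes at least $1/3$. The total is at least $q/2+(\ell-q)_+/3\ge\ell/3$, which proves \eqref{eq:gap}.

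\subsection*{Combining the two counts}

Put $\Lambda=\sum_{a\in I}\phi_r(a)-\sum_{b\in O}\phi_r(b)\ge0$. For a uniform vertex $\xi$,
\[
\E\Lambda=\frac2B\sum_a\E\Bigl[\mathbf 1\{a\in T(\xi)\}\sum_r\phi_r(a)\xi_r\Bigr]
\le\frac1B\sum_a\E\Bigl|\sum_r\phi_r(a)\xi_r\Bigr|\le\frac L{\sqrt B}.
\]
All but at most $Q$ pairs in $I\times O$ satisfy \eqref{eq:gap}, and the rest have nonnegative difference. Therefore
\[
X\Lambda=\sum_{(a,b)\in I\times O}[\phi_r(a)-\phi_r(b)]\ge(X^2-Q)\frac\ell{6L},
\]
which implies $X\le\sqrt Q+6L\Lambda/\ell$. Taking expectations and using \eqref{eq:Q},
\[
\E X\le\sqrt{12L\ell}\,B^{-1/4}+\frac{6L^2}{\ell\sqrt B}
\le(\sqrt{24}+6)LB^{-1/3}\le11LB^{-1/3}.
\]
The symmetric difference has size $2X$, so the proposition follows.\qed

\end{document}
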